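\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oZ}{\overline{Z}_n}
\newcommand{\oV}{\overline{V}_n}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\topr}{\overset{\PP}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title{A necessary and sufficient condition for asymptotic normality of the HKM statistic for multivariate reflected symmetry}
\author{Claude}
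\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affine invariant statistic of Henze, Klar and Meintanis, divided by the sample size, estimates a measure $\Delta$ of asymmetry. Henze and Mayer proved that this estimator is asymptotically normal under fixed alternatives with finite fourth moments. Assuming only the second moments needed to define $\Delta$, we determine exactly the alternatives for which their limit theorem holds, in every dimension and for every value of the tuning parameter. One quadratic form in the observations must have finite variance, and an explicit analytic function must be small on a deterministic sequence of ellipsoids. On the line, the critical tail exponent is one of the numbers $4,8/3,12/5,\ldots$, and each of these occurs in every dimension. The limit variance is always positive, and the confidence interval for $\Delta$ is valid whenever the limit theorem holds, as well as for some alternatives with infinite limit variance. The main tool is a converse of the delta method for analytic functions of a sample mean.
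\end{abstract}

\section{Introduction}

Many multivariate procedures presuppose some kind of symmetry, and it is natural to ask how far the data are from having it. Let $X,X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) random vectors in $\R^d$, $d\ge1$. The hypothesis of {\em reflected symmetry} about an unknown center reads
\begin{equation}\label{hyp}
X-\mu\ \overset{\mathcal{D}}{=}\ \mu-X\quad\text{for some }\mu\in\R^d.
\end{equation}
Tests of \eqref{hyp} can be found in \cite{HRC} and \cite{NZ} and, within a general treatment of reflections, in \cite{CCFH}. We study the affine invariant statistic $T_{n,a}$ of Henze, Klar and Meintanis \cite{HKM}, which depends on a parameter $a>0$.

Under a fixed alternative, $T_{n,a}/n$ converges to a number $\Delta>0$. Building on the theory of weighted $L^2$-statistics in \cite{BEH} (see also the survey \cite{EH}), Henze and Mayer \cite[Theorem 3.3]{HM} showed that $\BE\|X\|^4<\infty$ implies
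\begin{equation}\label{clt}
D_n:=\sqrt n\left(\frac{T_{n,a}}{n}-\Delta\right)\tod\rN(0,\sigma^2),
\end{equation}
with an explicit $\sigma^2$, and they derived a confidence interval for $\Delta$. Fourth moments enter because the sample covariance matrix has to converge at the rate $n^{-1/2}$. They are also assumed in the limit theory of \cite{CCFH}, and the general error bounds for the delta method in \cite{PM} would require still more moments here. The definition of $\Delta$, however, involves only second moments.

We give a condition that is necessary and sufficient for \eqref{clt} among all absolutely continuous alternatives with finite second moments (Theorem \ref{main}). It has consequences in both directions. If $d=1$ or the density is square integrable, fourth moments are necessary for all $a$ outside a discrete set, which depends on the alternative. On the other hand, for each $d$, $a$ and $p>2$ there are alternatives that satisfy \eqref{clt} although $\BE\|X\|^p=\infty$. We also prove that $\sigma^2>0$, which the confidence interval requires and which is not shown in \cite{HM}.

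The main difficulty is necessity when $d\ge2$. Without assumptions on the tails, the sample covariance matrix may converge at different and irregular rates in directions that change with $n$, and the terms of a Taylor expansion might cancel. Theorem \ref{conv} deals with this for an arbitrary analytic function of a sample mean. We know of no earlier result of this kind, but its ingredients have predecessors. Matrix normings built from truncated second moments go back to Hahn and Klass \cite{HK}. Ours are the $t$-functionals of Kent and Tyler \cite{KT}, with the number of degrees of freedom equal to the sample size. Gin\'e and Zinn \cite{GZ} used symmetrization and decoupling to prove necessity of moment conditions for $U$-statistics. The use of a finitely generated ideal of Taylor coefficients is Bautin's idea, see \cite{FY}.

Section \ref{sechkm} recalls the statistic and the variance in \eqref{clt}. Section \ref{secalt} contains the criterion and its translation into tail conditions. Variance estimation and the confidence interval are treated in Section \ref{secest}, and Section \ref{secex} gives examples. The longer proofs are collected in Section \ref{secproofs}.

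\section{The HKM statistic}\label{sechkm}

Throughout, the law of $X$ is absolutely continuous, it does not satisfy \eqref{hyp}, and $\BE\|X\|^2<\infty$. For $n\ge d+1$, let $\overline X_n$ be the sample mean, $S_n=n^{-1}\sum_j(X_j-\overline X_n)(X_j-\overline X_n)^\top$ and $Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$. With $w(t)=\exp(-a\|t\|^2)$, the statistic is
\[
T_{n,a}=\int\bigg(\frac1{\sqrt n}\sum_{j=1}^n\sin(t^\top Y_{n,j})\bigg)^2w(t)\dd t,
\]
where unspecified integrals are over $\R^d$. Affine invariance allows us to take $\BE X=0$ and $\BE XX^\top=\rI_d$, the unit matrix. Write $\varphi(t)=\rR(t)+\ii\,\rI(t)$ for the characteristic function of $X$, and put
\[
\Delta=\int\rI(t)^2w(t)\dd t>0,\qquad
B=\int\Big(\frac12\rI_d-a\,tt^\top\Big)\rI(t)^2w(t)\dd t,
\]
\begin{equation}\label{psi}
\psi(x)=2\int\big(\sin(t^\top x)-\rI(t)-\rR(t)t^\top x\big)\rI(t)w(t)\dd t+x^\top Bx-\tr B.
\end{equation}
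Then $\BE\psi(X)=0$, and we define $\sigma^2=\BE\psi(X)^2\in[0,\infty]$.

If $\BE\|X\|^4<\infty$, this is the variance of \cite{HM}. Indeed, the kernel used there is the covariance kernel of
\[
\Xi(t)=\sin(t^\top X)-\rI(t)-\rR(t)t^\top X-\tfrac12t^\top(XX^\top-\rI_d)\nabla\rI(t),
\]
so that their variance is that of $2\int\Xi(t)\rI(t)w(t)\dd t$. Since $2\,\rI\nabla\rI=\nabla(\rI^2)$, integration by parts turns this integral into $\psi(X)$.

\section{Limit behavior under a fixed alternative}\label{secalt}

Let $\Sy$ be the space of symmetric $(d\times d)$-matrices, with inner product $\langle y,z\rangle=\tr(yz)$ and dimension $m=d(d+1)/2$. Put $Z=XX^\top-\rI_d$, define $Z_j$ accordingly, and let $\oZ=n^{-1}\sum_{j=1}^nZ_j$. The effect of an error $z\in\Sy$ in the covariance matrix is described by
\begin{align*}
G(z)&=\int\rI\big((\rI_d+z)^{-1/2}t\big)^2w(t)\dd t
=\sqrt{\det(\rI_d+z)}\int\rI(t)^2e^{-at^\top(\rI_d+z)t}\dd t,\\
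H(z)&=G(z)-\Delta-\tr(Bz).
\end{align*}
The second integral shows that $G$ is real analytic on the set where $\rI_d+z$ is positive definite, and that $H$ and its derivative vanish at $0$. Our first result splits $D_n$ into two parts and shows that they cannot cancel.

\begin{theorem}\label{expan}
\begin{itemize}
\item[(a)] We have $\sigma^2>0$. Moreover, $\sigma^2<\infty$ if and only if $\BE(X^\top BX)^2<\infty$.
\item[(b)] We have $D_n=n^{-1/2}\sum_{j=1}^n\psi(X_j)+\sqrt nH(\oZ)+o_\PP(1)$.
\item[(c)] Let $\BE\phi(X)=0$ and $\tau^2=\BE\phi(X)^2\in[0,\infty]$. For each $t\ne0$, with $e^{-\infty}=0$,
\[
\BE\exp\bigg(\ii t\Big(\frac1{\sqrt n}\sum_{j=1}^n\phi(X_j)+\sqrt nH(\oZ)\Big)\bigg)
=e^{-\tau^2t^2/2}\,\BE e^{\ii t\sqrt nH(\oZ)}+o(1).
\]
\end{itemize}
\end{theorem}

It remains to decide, in terms of the law of $X$, when $\sqrt nH(\oZ)$ is negligible. Quadrics in $\R^d$ are null sets, so $Z$ puts no mass on affine hyperplanes of $\Sy$. For such a law, the (adjusted) expected log-likelihood of the elliptical $t$-model with $\nu>1$ degrees of freedom has a unique maximizing pair of location and positive definite scatter, and this pair solves the likelihood equations \cite[Proposition 1 and Theorem 6]{DSW}. We take $\nu=n\ge2$ and denote the pair by $(\mu_n,nL_n^2)$, where $L_n$ is a positive definite operator on $\Sy$. In terms of $U_n=(nL_n)^{-1}(Z-\mu_n)$, the equations are
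\begin{equation}\label{teq}
\BE\frac{U_n}{1+\|U_n\|^2}=0,\qquad
\BE\frac{\langle\theta,U_n\rangle^2}{1+\|U_n\|^2}=\frac{\|\theta\|^2}{n+m},\quad\theta\in\Sy.
\end{equation}
Define
\[
\cE_n=\{\mu_n+L_nu:\|u\|\le1\},\qquad M_n(g)=\max_{z\in\cE_n}|g(z)|.
\]
The ellipsoids $\cE_n$ are deterministic and depend only on the law of one observation. They shrink to $0$ by Lemma \ref{ell}, so $M_n(g)$ is defined for large $n$ if $g$ is continuous near $0$.

\begin{theorem}\label{conv}
Let $Z,Z_1,Z_2,\ldots$ be any i.i.d.\ centered random vectors in a Euclidean space of dimension $m$ that put no mass on affine hyperplanes. Let $g$ be real analytic near $0$ with $g(0)=0$, and let $(r_n)$ be positive and nondecreasing. Then
\begin{align*}
r_ng(\oZ)=O_\PP(1)&\iff r_nM_n(g)=O(1),\\
r_ng(\oZ)=o_\PP(1)&\iff r_nM_n(g)=o(1).
\end{align*}
\end{theorem}

We can now state the main result. It involves the conditions
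\[
\text{(C1)}\quad\BE(X^\top BX)^2<\infty,\qquad\qquad
\text{(C2)}\quad\lim_{n\to\infty}\sqrt n\,M_n(H)=0.
\]

\begin{theorem}\label{main}
Let $d\ge1$ and $a>0$, and let the assumptions of Section \ref{sechkm} hold.
\begin{itemize}
\item[(a)] The following statements are equivalent:
\begin{itemize}
\item[(i)] $\sigma^2<\infty$ and $D_n\tod\rN(0,\sigma^2)$;
\item[(ii)] $D_n=n^{-1/2}\sum_{j=1}^n\phi(X_j)+o_\PP(1)$ for some $\phi$ with $\BE\phi(X)=0$, $\BE\phi(X)^2<\infty$;
\item[(iii)] {\rm(C1)} and {\rm(C2)} hold.
\end{itemize}
\item[(b)] The sequence $(D_n)$ is tight if and only if {\rm(C1)} holds and $\sqrt nM_n(H)$ is bounded. If {\rm(C1)} fails, then $|D_n|\topr\infty$.
\item[(c)] If $(r_n)$ is positive and nondecreasing with $r_n=O(\sqrt n)$, then $r_n(T_{n,a}/n-\Delta)$ is tight if and only if $r_nM_n(G-\Delta)$ is bounded.
\end{itemize}
\end{theorem}

{\sc Proof.} (a) By Theorem \ref{conv}, (C2) is equivalent to $\sqrt nH(\oZ)\topr0$. Hence (iii) implies (i) and (ii), by Theorem \ref{expan}(a),(b). If (i) holds, so does (C1), and Theorem \ref{expan}(c) with $\phi=\psi$ shows that the characteristic function of $\sqrt nH(\oZ)$ tends to $1$. This gives (C2). If (ii) holds, apply Theorem \ref{expan}(c) to $\psi-\phi$. The left-hand side tends to $1$. Therefore $\psi(X)=\phi(X)$ almost surely and $\sqrt nH(\oZ)\topr0$, and (iii) follows.

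(b) If (C1) fails, then $\BE e^{\ii tD_n}\to0$ for $t\ne0$ by Theorem \ref{expan}. Integrating against the standard normal density gives $\BE\exp(-D_n^2/2)\to0$, that is, $|D_n|\topr\infty$. If (C1) holds, then $D_n=\sqrt nH(\oZ)+O_\PP(1)$, and Theorem \ref{conv} applies.

(c) The variable $\psi(X)-\tr(BZ)$ is centered and square integrable. Thus Theorem \ref{expan}(b) gives $T_{n,a}/n=G(\oZ)+O_\PP(n^{-1/2})$. Use Theorem \ref{conv} with $g=G-\Delta$. \qed

\medskip
If (C1) holds and $\sqrt nM_n(H)$ is bounded without tending to $0$, Theorem \ref{expan} shows that each subsequential limit law of $D_n$ has $\rN(0,\sigma^2)$ as a convolution factor. We do not classify the other factor.

In what follows, ``\eqref{clt} holds'' means statement (i). To express the criterion through tails, put
\[
p(k)=\frac{4k}{2k-1},\qquad k=1,2,\ldots
\]

\begin{theorem}\label{tails}
\begin{itemize}
\item[(a)] Let $k\ge2$. If $H(z)=O(\|z\|^k)$ as $z\to0$ and $\PP(\|X\|>x)=o(x^{-p(k)})$, then {\rm(C2)} holds. In particular, if $\BE\|X\|^{8/3}<\infty$, then \eqref{clt} is equivalent to {\rm(C1)}.
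\item[(b)] Suppose that $\BE\|XX^\top-(u^\top X)^2uu^\top\|^2<\infty$ for some unit vector $u$, which is no restriction if $d=1$. The function $\lambda\mapsto G(\lambda uu^\top)-\Delta$ has a zero of finite order $k$ at $0$, and \eqref{clt} holds if and only if
\[
\BE\|X\|^4<\infty\quad(k=1),\qquad\PP(|u^\top X|>x)=o(x^{-p(k)})\quad(k\ge2).
\]
\item[(c)] If $(D_n)$ is tight, then $\BE\|X\|^p<\infty$ for some $p>2$.
\item[(d)] Suppose that $d=1$ or that $X$ has a square integrable density. If $\BE\|X\|^4=\infty$, the values of $a$ that satisfy {\rm(C1)} have no accumulation point in $(0,\infty)$.
\end{itemize}
\end{theorem}

Write $\Delta_a$ and $B_a$ to show the dependence on $a$, and let $\gamma(a)=\sqrt a\,\Delta_a$. For $d=1$ we have
\begin{equation}\label{gamma}
G(\lambda)=\frac{\gamma(a(1+\lambda))}{\sqrt a},\qquad\gamma(a)=\int\rI(s/\sqrt a)^2e^{-s^2}\dd s.
\end{equation}
So the number $k$ in (b) is the order of the first nonvanishing derivative of $\gamma$ at $a$. By the Riemann--Lebesgue lemma and $\rI(0)=0$, the function $\gamma$ tends to $0$ at both ends of $(0,\infty)$ and hence has a maximum. Every univariate alternative therefore has at least one value of $a$ with $k\ge2$.

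\section{Variance estimation and confidence intervals}\label{secest}

The empirical distribution of $Y_{n,1},\ldots,Y_{n,n}$ has mean $0$ and covariance matrix $\rI_d$. Let $\psi_n$ be the function \eqref{psi} for this distribution. The estimator of \cite[Section 4]{HM} is the value of $\sigma^2$ at the same distribution, so the calculation in Section \ref{sechkm} gives
\[
\widehat\sigma_n^2=\frac1n\sum_{j=1}^n\psi_n(Y_{n,j})^2.
\]
In particular, it is nonnegative in exact arithmetic. Its consistency for $\BE\|X\|^4<\infty$ is Theorem 4.2 of \cite{HM}. The next result does not assume (C1).

\begin{theorem}\label{stud}
Suppose that {\rm(C2)} holds, or that $B$ is positive or negative definite. Then $\widehat\sigma_n^2\topr\sigma^2\in(0,\infty]$. Moreover, $D_n/\widehat\sigma_n\tod\rN(0,1)$ if and only if $\psi(X)$ belongs to the domain of attraction of the normal law.
\end{theorem}

Consequently, with $\Phi$ denoting the standard normal distribution function, the interval with endpoints
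\begin{equation}\label{ci}
\frac{T_{n,a}}n\pm\Phi^{-1}(1-\alpha/2)\frac{\widehat\sigma_n}{\sqrt n}
\end{equation}
has asymptotic coverage probability $1-\alpha$ for every alternative that satisfies \eqref{clt}. The first example below shows that it can also be valid when $\sigma^2=\infty$.

\section{Examples}\label{secex}

Let $\xi$ have a Student distribution with $\nu>2$ degrees of freedom, scaled to unit variance, and let $u$ be a unit vector. Denote by $f_0$ the density of $\xi u+\eta$, where $\eta$ is independent of $\xi$ and has the law $\rN(0,\rI_d-uu^\top)$. Suppose that $q\ne0$ is an odd Schwartz function with $\int xq(x)\dd x=0$, and that $\varepsilon|q|\le f_0$ for some $\varepsilon>0$. Then $f_0+\varepsilon q$ is the density of a standardized alternative, and $\rI(t)=\varepsilon\int\sin(t^\top x)q(x)\dd x$. The function $G$ depends only on $\varepsilon q$, whereas the law of $XX^\top$ depends only on $f_0$. Theorem \ref{tails}(b) applies.

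First take $q(x)=\partial^3e^{-\|x\|^2}/\partial x_1^3$ and $\varepsilon$ small. Then $\rI(t)^2$ is a multiple of $t_1^6e^{-\|t\|^2/2}$. With $\beta=2a/(2a+1)$ and $e_1=(1,0,\ldots,0)^\top$, Gaussian integration gives
\[
B=\frac{\Delta}{2(2a+1)}\big(\rI_d-12a\,e_1e_1^\top\big),\qquad
G(\lambda uu^\top)=\Delta\,\frac{(1+\lambda)^{1/2}\big(1+\beta(1-u_1^2)\lambda\big)^3}{(1+\beta\lambda)^{7/2}}.
\]
If $12au_1^2\ne1$, then $k=1$, and \eqref{clt} holds exactly for $\nu>4$. For $\nu=4$ we have $\sigma^2=\infty$. In this case $\psi(X)$ is a nonzero multiple of $(u^\top X)^2$ plus a square integrable variable, so it is attracted to the normal law. Since (C2) holds by Theorem \ref{tails}(a), the interval \eqref{ci} remains valid.

If $12au_1^2=1$, the second derivative of $\log G(\lambda uu^\top)$ at $0$ equals $-7(1-\beta)^2/12$. Thus $k=2$, and \eqref{clt} holds exactly for $\nu>8/3$. For $d\ge2$ and $a\ge1/12$ both cases occur. As neither $G$ nor the law of $\|X\|$ depends on $u$, no criterion in terms of these two objects alone can be exact.

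Our second example shows that each $k\ge2$ occurs, for any given $a$. Let $d=1$, and let $y(t)\in\R^k$, $t>0$, have the components $\partial^j(\sqrt ae^{-at^2})/\partial a^j$, $1\le j\le k$. These functions are linearly independent, being $e^{-at^2}$ times polynomials of degree $2j$. Each has integral $0$ over $(0,\infty)$, so every nontrivial linear combination takes both signs. Hence $0$ is an interior point of the convex hull of finitely many vectors $y(t_1),\ldots,y(t_r)$.

This remains true for the vectors $\int yb_i^2$, if the $b_i$ are smooth functions with $\int b_i^2=1$ and with sufficiently small, disjoint supports around the points $t_i$. We can therefore choose $c_i$ such that $\sum_ic_i^2\int yb_i^2=(0,\ldots,0,1)^\top$. Let $J$ be the odd extension of $\sum_ic_ib_i$, and put $q(x)=(2\pi)^{-1}\int J(t)\sin(tx)\dd t$. Then $q$ is an odd Schwartz function with $\int xq(x)\dd x=J'(0)=0$, and $\rI=\varepsilon J$. The first nonvanishing derivative of $\gamma$ at $a$ is the $k$th, and so \eqref{clt} holds exactly for $\nu>p(k)$.

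Appending $d-1$ independent standard normal coordinates multiplies $G(\lambda e_1e_1^\top)$ by a constant and gives the same threshold in $\R^d$. Since $p(k)\downarrow2$, the exponent in Theorem \ref{tails}(c) cannot be chosen independently of the alternative.

\section{Proofs}\label{secproofs}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\medskip
{\sc Proof of Theorem \ref{expan}.} (a) The second assertion holds because $\psi(x)-x^\top Bx$ grows at most linearly. The function $\psi_0(x)=2\int\sin(t^\top x)\rI(t)w(t)\dd t$ is real analytic and tends to $0$ at infinity, and $\psi-\psi_0$ is a polynomial. If $\sigma^2=0$, then $\psi$ vanishes on a set of positive Lebesgue measure and hence everywhere. So $\psi_0$ is a polynomial, which must be $0$. This contradicts $\BE\psi_0(X)=2\Delta>0$.

(b) Let $\mathcal L^2$ be the real Hilbert space of complex functions that are square integrable with respect to $e^{-a\|t\|^2/2}\dd t$. For $(h,y,z)\in\mathcal L^2\times\R^d\times\Sy$ near $0$, put $\Sigma=\rI_d+z-yy^\top$ and
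\[
F(h,y,z)=\sqrt{\det\Sigma}\int\Big(\operatorname{Im}\big[e^{-\ii t^\top y}(\varphi(t)+h(t))\big]\Big)^2e^{-at^\top\Sigma t}\dd t.
\]
The integrand is a quadratic form in the real and imaginary parts of $\varphi+h$. Near $0$ we have $\Sigma\ge\frac34\rI_d$, so each partial derivative of its coefficients with respect to $(y,z)$ is bounded by a multiple of $e^{-a\|t\|^2/2}$. Thus $F$ has a bounded second derivative on a ball around $0$.

Let $V(x)=(e^{\ii\bullet^\top x}-\varphi,\,x,\,xx^\top-\rI_d)$, $V_j=V(X_j)$ and $\oV=n^{-1}\sum_jV_j$. For a law $Q$ with nonsingular covariance matrix, let $\Delta(Q)$ be the value of $\Delta$ for its standardized version. Substituting $\Sigma^{-1/2}t$ for $t$ shows that
\begin{equation}\label{func}
\Delta(Q)=F\Big(\int V\dd Q\Big)
\end{equation}
whenever the argument lies in that ball. The first two components of $V(X)$ are centered and square integrable, whence
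\begin{equation}\label{vbar}
\oV=(0,0,\oZ)+O_\PP(n^{-1/2})=o_\PP(1).
\end{equation}
In particular, $T_{n,a}/n=F(\oV)$ with probability tending to $1$. Differentiation gives $DF(0)[V(x)]=\psi(x)$. The remainder $\rho=F-\Delta-DF(0)$ satisfies $\rho(0,0,z)=H(z)$ and, near $0$,
\begin{equation}\label{lip}
|\rho(v)-\rho(v')|\le C(\|v\|+\|v'\|)\,\|v-v'\|.
\end{equation}
Together with \eqref{vbar}, this yields $\rho(\oV)=H(\oZ)+o_\PP(n^{-1/2})$.

(c) Fix $r$ with $\PP(\|X\|\le r)>0$, and let $\mathcal F$ be generated by the variables $X_j\one\{\|X_j\|>r\}$, $j\ge1$. The differences $Z_j-\BE[Z_j|\mathcal F]$ are i.i.d., bounded and centered. By \eqref{lip}, $\sqrt nH(\oZ)$ differs by $o_\PP(1)$ from the $\mathcal F$-measurable variable $\sqrt nH(\BE[\oZ|\mathcal F])$.

Put $\phi_j^\circ=\BE[\phi(X_j)|\mathcal F]$ and $\tau_r^2=\BE(\phi(X_1)-\phi_1^\circ)^2$. Given $\mathcal F$, the sum $\sum_{j\le n}(\phi(X_j)-\phi_j^\circ)$ consists of one term for each $j$ with $\|X_j\|\le r$, and these terms are i.i.d.\ and centered. If $\tau_r<\infty$, the central limit theorem shows that the conditional characteristic function of this sum, divided by $\sqrt n$, tends to $e^{-\tau_r^2t^2/2}$ almost surely. This is also true if $\tau_r=\infty$: by Fatou's lemma, the characteristic function $\chi$ of a law with infinite variance satisfies $(1-|\chi(s)|^2)/s^2\to\infty$ as $s\to0$. The left-hand side in (c) therefore equals
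\[
e^{-\tau_r^2t^2/2}\,\BE\exp\bigg(\ii t\Big(\frac1{\sqrt n}\sum_{j=1}^n\phi_j^\circ+\sqrt nH(\oZ)\Big)\bigg)+o(1).
\]
As $r\to\infty$, we have $\tau_r\to\tau$, which settles the case $\tau=\infty$. If $\tau<\infty$, deleting the sum changes the expectation by at most $|t|(\tau^2-\tau_r^2)^{1/2}$, and we again let $r\to\infty$. \qed

\medskip
The proof of Theorem \ref{conv} needs two lemmas, both in the setting of that theorem. Put $\|z\|_n=\|L_n^{-1}z\|$ and $\cE_n(K)=\{z:\|z-\mu_n\|_n\le K\}$. For a multilinear form $A$, let $\|A\|_n$ be its norm with respect to $\|\cdot\|_n$. Let $(Z_j')$ be an independent copy of $(Z_j)$.

\begin{lemma}\label{ell}
We have $\mu_n\to0$ and $L_n\to0$. Moreover, let $K\ge5m$ and $n\ge8m$ be integers, and put $N=Kn$.
\begin{itemize}
\item[(a)] We have $\|z\|_N\le K\|z\|_n$ for all $z$, and $\|\mu_n-\mu_N\|_N\le12mK$.
\item[(b)] With probability at least $1-5m/K$,
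\[
\oZ\in\cE_N(K)\quad\text{and}\quad\sum_{j=1}^n\|Z_j-\mu_N\|_N^2\le N^2.
\]
\item[(c)] Let $1\le\kappa\le n$ and $W=n^{-1}\sum_{j\le\lfloor n/\kappa\rfloor}(Z_j-Z_j')$. There is $c>0$, depending only on $K$ and $\kappa$, such that $\PP(|\ell(W)|\ge c\|\ell\|_N)\ge c$ for each linear form $\ell$.
\end{itemize}
\end{lemma}

{\sc Proof.} Let $\omega_n=(1+\|U_n\|^2)^{-1}$. Summing \eqref{teq} over an orthonormal basis gives $\BE\omega_n\|U_n\|^2=m/(n+m)$ and $\BE\omega_n=n/(n+m)$. We have $\min(1,\|U_n\|^2)\le2\omega_n\|U_n\|^2$, and the norm of $U_n\one\{\|U_n\|\le1\}-\omega_nU_n$ is at most $\omega_n\|U_n\|^2$. Therefore
\begin{equation}\label{upper}
\BE\min(1,\|U_n\|^2)\le\frac{2m}n,\qquad\big\|\BE U_n\one\{\|U_n\|\le1\}\big\|\le\frac mn.
\end{equation}
For a unit vector $\theta$ and $s\in\R$, the Cauchy--Schwarz inequality and \eqref{teq} give
\begin{equation}\label{lower}
\BE\min\big(1,(\langle\theta,U_n\rangle-s)^2\big)\ge\frac{\BE\omega_n(\langle\theta,U_n\rangle-s)^2}{1+s^2}
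=\frac{1+ns^2}{(n+m)(1+s^2)}\ge\frac1{n+m}.
\end{equation}

Since $\omega_n\topr1$, dominated convergence yields $\mu_n=\BE[\omega_nZ]/\BE\omega_n\to0$. Applying \eqref{lower} to an eigenvector for the largest eigenvalue $\lambda_n$ of $L_n$, we get
\[
n\,\BE\min\big(1,\|Z\|^2/(n\lambda_n)^2\big)\ge n/(n+m).
\]
If $\lambda_n$ is replaced by a fixed $\lambda>0$, the left-hand side tends to $0$, with $\|Z\|/\lambda$ as a dominating function. Hence $\lambda_n\to0$.

(a) Write $U_N=AU_n+y$, where $A=K^{-1}L_N^{-1}L_n$ and $y=(NL_N)^{-1}(\mu_n-\mu_N)$. If the operator norm of $A$ exceeded $1$, there would be a unit vector $\theta$ with $\|A^*\theta\|>1$. Then \eqref{lower} and \eqref{upper} would give
\[
\frac1{n+m}\le\BE\min(1,\langle\theta,U_N\rangle^2)\le\frac{2m}N\le\frac2{5n},
\]
which is false. This proves the first inequality. By \eqref{upper}, the event $E=\{\|U_n\|\le1,\|U_N\|\le1\}$ has probability at least $1/2$, and both $\BE U_n\one_E$ and $\BE U_N\one_E$ have norm at most $3m/n$. Thus $\|y\|\le12m/n$, which is the second inequality.

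(b) Let $U_{N,j}=(NL_N)^{-1}(Z_j-\mu_N)$. The two assertions say that $\|\sum_{j\le n}U_{N,j}\|\le1$ and $\sum_{j\le n}\|U_{N,j}\|^2\le1$. By \eqref{upper} and Markov's inequality, the latter fails with probability at most $2m/K$. If it holds, then all $\|U_{N,j}\|\le1$. It remains to note that
\[
\BE\Big\|\sum_{j\le n}U_{N,j}\one\{\|U_{N,j}\|\le1\}\Big\|^2\le\frac{2m}K+\frac{m^2}{K^2}\le\frac{3m}K.
\]

(c) We may assume $\ell=\langle\theta,L_N^{-1}\cdot\rangle$ with $\|\theta\|=1$. Then $\ell(W)=KS$, where $S$ is a sum of at least $n/(2\kappa)$ independent copies of $\zeta=\langle\theta,U_N-U_N'\rangle$, and $U_N'$ is an independent copy of $U_N$. The characteristic function $\chi$ of $\zeta$ is nonnegative, and \eqref{lower} gives
\[
\int_0^1(1-\chi(t))\dd t=\BE\Big(1-\frac{\sin\zeta}\zeta\Big)\ge\frac17\,\BE\min(1,\zeta^2)\ge\frac1{14N}.
\]
So for some $t\in[0,1]$ we have $\BE\cos(tS)\le\exp(-1/(28\kappa K))=:1-3c$. It follows that $3c\le c^2/2+2\PP(|S|\ge c)$, whence $\PP(|S|\ge c)\ge c$. \qed

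\medskip
The second lemma bounds a Taylor remainder by the size of $g$ on the segment in question, however small that size is. Put
\[
g_j(z;v)=\frac1{j!}D^jg(z)[v,\ldots,v],\qquad g^*(z;v)=\max_{0\le t\le1}|g(z+tv)|.
\]

\begin{lemma}\label{ana}
For each sufficiently large integer $\kappa$ there are $C,\delta>0$ such that, for $\|z\|,\|v\|\le\delta$,
\begin{align}
\sum_{j=0}^\kappa|g_j(z;v)|&\le Cg^*(z;v),\label{coef}\\
\Big|g(z+v)-\sum_{j=0}^\kappa g_j(z;v)\Big|&\le C\|v\|\,g^*(z;v).\label{rem}
\end{align}
Moreover, for each fixed $K\ge1$ and all large $n$,
\begin{equation}\label{doub}
\max_{z\in\cE_n(K)}|g(z)|\le CK^\kappa M_n(g).
\end{equation}
\end{lemma}

{\sc Proof.} The ring of convergent real power series in $(z,v,t)$, $t\in\R$, is Noetherian and local, see \cite{Ru}. By Krull's intersection theorem, each ideal $\mathfrak a$ of this ring equals $\bigcap_i(\mathfrak a+\mathfrak m^i)$, where $\mathfrak m$ is the maximal ideal. Let $\mathfrak a$ be generated by all $g_j(z;v)$, $j\ge0$. For each large $\kappa$ it is generated by $g_0,\ldots,g_\kappa$. The convergent series $\sum_{j>\kappa}t^{j-\kappa-1}g_j(z;v)$ lies in $\mathfrak a+(t^i)$ for every $i$, and hence in $\mathfrak a$. It is thus a combination of $g_0,\ldots,g_\kappa$ whose coefficients are bounded near $0$.

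Write $\Gamma(z;v)$ for the left-hand side of \eqref{coef}. We have shown that, for some $\eta\in(0,1)$ and $\|z\|,\|v\|,|t|\le\eta$,
\[
\Big|g(z+tv)-\sum_{j=0}^\kappa g_j(z;tv)\Big|\le C|t|^{\kappa+1}\Gamma(z;v)\le C|t|\,\Gamma(z;tv).
\]
Each vector of norm at most $\eta^2$ has the form $tv$ with $\|v\|=\eta$ and $|t|\le\eta$. So for all small $z$ and $v$,
\begin{equation}\label{rem0}
\Big|g(z+v)-\sum_{j=0}^\kappa g_j(z;v)\Big|\le C\|v\|\,\Gamma(z;v).
\end{equation}
Apply this to $tv$, $0\le t\le1$. Since all norms on the polynomials in $t$ of degree at most $\kappa$ are equivalent, we obtain $\Gamma(z;v)\le Cg^*(z;v)+C\|v\|\Gamma(z;v)$. For small $\delta$, this proves \eqref{coef} and then \eqref{rem}.

Finally, let $\|v\|_n\le K$. For large $n$, both $\mu_n$ and $v$ have norm at most $\delta$, and \eqref{rem0} and \eqref{coef} give
\[
|g(\mu_n+v)|\le C\,\Gamma(\mu_n;v)\le CK^\kappa\Gamma(\mu_n;v/K)\le CK^\kappa M_n(g).
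\]
This is \eqref{doub}. \qed

\medskip
{\sc Proof of Theorem \ref{conv}.} Write $M_n=M_n(g)$, and fix $\kappa\ge1$ as in Lemma \ref{ana}. Below, $K\ge5m$ is an arbitrary fixed integer, $N=Kn$, and $n$ is large. By Lemma \ref{ell}(b) and \eqref{doub}, we have $r_n|g(\oZ)|\le CK^\kappa r_NM_N$ with probability at least $1-5m/K$. This proves both implications from right to left.

For the converse, we may assume that $g$ does not vanish identically near $0$. Then $M_n>0$ and $M_n\to0$. Call $n$ a {\em peak} if $M_i\le M_n$ for all $i\ge n$. For each $n$, a maximizer $n'$ of $M_i$ over $i\ge n$ is a peak, and $r_{n'}M_{n'}\ge r_nM_n$. Hence $\limsup r_nM_n$ is attained along peaks. If either implication from left to right failed, there would thus be a sequence of peaks $n\to\infty$ along which
\begin{equation}\label{contra}
g(\oZ)=o_\PP(M_n).
\end{equation}
We work along this sequence and derive a contradiction.

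Put $v_n=\oZ-\mu_n$ and $A_{n,j}=D^jg(\mu_n)/(j!M_n)$. By Lemma \ref{ell}(a),(b), with probability at least $1-5m/K$ the segment from $\mu_n$ to $\oZ$ lies in $\cE_N(12mK)$, and
\begin{equation}\label{vn}
\|v_n\|_N\le13mK.
\end{equation}
Since $n$ is a peak, $M_N\le M_n$, and \eqref{doub} shows that $g^*(\mu_n;v_n)=O_\PP(M_n)$. As $v_n\topr0$, it follows from \eqref{rem} and \eqref{contra} that
\begin{equation}\label{ind}
P_{n,k}(v_n)=o_\PP(1),\qquad\text{where}\quad P_{n,k}(v)=\sum_{j=0}^kA_{n,j}[v,\ldots,v],
\end{equation}
holds for $k=\kappa$.

Suppose that \eqref{ind} holds for some $k\in\{1,\ldots,\kappa\}$. Choose $k$ disjoint blocks of $\lfloor n/\kappa\rfloor$ indices from $\{1,\ldots,n\}$, and let $W_i$ be the sum of $(Z_j-Z_j')/n$ over the $i$th block. For each $S\subset\{1,\ldots,k\}$, the vector $v_n-\sum_{i\in S}W_i$ has the same law as $v_n$. Taking the $k$-fold difference of $P_{n,k}$ gives
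\[
k!\,A_{n,k}[W_1,\ldots,W_k]=\sum_S(-1)^{|S|}P_{n,k}\Big(v_n-\sum_{i\in S}W_i\Big)=o_\PP(1).
\]
Now start with $k$ unit vectors for $\|\cdot\|_N$ at which $A_{n,k}$ attains its norm, and replace them one at a time by the independent vectors $W_1,\ldots,W_k$. Lemma \ref{ell}(c), applied conditionally at each step, yields
\[
\PP\big(|A_{n,k}[W_1,\ldots,W_k]|\ge c^k\|A_{n,k}\|_N\big)\ge c^k.
\]
Consequently $\|A_{n,k}\|_{Kn}\to0$ for every fixed $K\ge5m$. Since $K$ is arbitrary, \eqref{vn} gives $A_{n,k}[v_n,\ldots,v_n]=o_\PP(1)$. So \eqref{ind} holds for $k-1$. Moreover, $\|A_{n,k}\|_n\le K^k\|A_{n,k}\|_{Kn}\to0$ by Lemma \ref{ell}(a).

By downward induction, $\|A_{n,k}\|_n\to0$ for $1\le k\le\kappa$, and $A_{n,0}\to0$. Now \eqref{rem}, with $z=\mu_n$ and $\|v\|_n\le1$, shows that
\[
1\le|A_{n,0}|+\sum_{k=1}^\kappa\|A_{n,k}\|_n+C\|L_n\|\longrightarrow0,
\]
a contradiction. \qed

\medskip
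{\sc Proof of Theorem \ref{tails}.} We use the following weak law \cite[Theorem 5.16]{Ka}: if $1<s<2$ and $\zeta_1,\zeta_2,\ldots$ are i.i.d., real and centered, then $n^{-1/s}\sum_{j\le n}\zeta_j\topr0$ if and only if $\PP(|\zeta_1|>x)=o(x^{-s})$. For $s=p(k)/2$, $k\ge2$, the first statement says that the sample mean is $o_\PP(n^{-1/(2k)})$.

(a) Apply the weak law to the entries of $Z$. This gives $\sqrt nH(\oZ)\topr0$, and Theorem \ref{conv} yields (C2). The choice $k=2$ is always possible.

(b) For any unit vector $u$ and almost all $t$, the norm of $(\rI_d+\lambda uu^\top)^{-1/2}t$ tends to infinity as $\lambda\downarrow-1$. So $G(\lambda uu^\top)\to0$ by the Riemann--Lebesgue lemma. Since $G(0)>0$, this analytic function of $\lambda\in(-1,\infty)$ is not constant, and $k<\infty$.

By assumption, $X^\top BX-(u^\top Bu)(u^\top X)^2$ is square integrable. If $k=1$, then $u^\top Bu\ne0$, so (C1) is equivalent to $\BE\|X\|^4<\infty$, which implies (C2). If $k\ge2$, then $u^\top Bu=0$ and (C1) holds. With $\lambda_n=n^{-1}\sum_j((u^\top X_j)^2-1)$, we have $\oZ=\lambda_nuu^\top+O_\PP(n^{-1/2})$. By \eqref{lip}, for some $b\ne0$,
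\[
\sqrt nH(\oZ)=(b+o_\PP(1))\sqrt n\,\lambda_n^k+o_\PP(1).
\]
The weak law and Theorem \ref{conv} complete the proof.

(c) Let $g=G-\Delta$ and $\mathcal R=\{uu^\top:\|u\|=1\}$. As just shown, for each $v\in\mathcal R$ there is a $j$ with $g_j(0;v)\ne0$. Since $\mathcal R$ is compact, for large $\kappa$ the sum $\sum_{j\le\kappa}|g_j(z;v)|$ is bounded away from $0$ for $z$ near $0$ and $v$ near $\mathcal R$. For such $z,v$ and small $\lambda>0$, \eqref{coef} gives $g^*(z;\lambda v)\ge c\lambda^\kappa$.

If $\|U_n\|\le1$, the segment from $\mu_n$ to $\mu_n+(Z-\mu_n)/n$ lies in $\cE_n$. Write $(Z-\mu_n)/n=\lambda v$ with $\lambda=\|X\|^2/n$. If $\|X\|$ exceeds a suitable constant, then $v$ is near $\mathcal R$, and $\lambda\le2\|L_n\|$. For large $n$ we thus obtain $c(\|X\|^2/n)^\kappa\le M_n(g)$, and $M_n(g)=O(n^{-1/2})$ by Theorem \ref{main}(c). Therefore
\[
\PP\big(\|X\|^2>Cn^{1-1/(2\kappa)}\big)\le\PP(\|U_n\|>1)\le2m/n.
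\]
This means that $\PP(\|X\|>x)=O(x^{-p(\kappa)})$, and $p(\kappa)>2$.

(d) We have $\gamma(a)\to0$ as $a\downarrow0$, by \eqref{gamma} if $d=1$ and by Plancherel's theorem if the density is square integrable. So $\gamma'(a_0)>0$ for some $a_0$. From $tt^\top\le\|t\|^2\rI_d$ we get $B_a\ge\sqrt a\,\gamma'(a)\rI_d$, and hence $B_{a_0}$ is positive definite. If $\BE\|X\|^4=\infty$, then $B_{a_0}$ lies outside the linear space $\{A\in\Sy:\BE(X^\top AX)^2<\infty\}$. Choose a linear form $\ell$ that vanishes on this space but not at $B_{a_0}$. Each $a$ satisfying (C1) is a zero of the analytic function $a\mapsto\ell(B_a)$, which is not identically $0$. \qed

\medskip
{\sc Proof of Theorem \ref{stud}.} Let $\overline\psi_n$ and $s_n^2$ be the mean and the variance of the empirical distribution of $\psi(X_1),\ldots,\psi(X_n)$, and put $t_n=\sqrt n\,\overline\psi_n/s_n$. Then $s_n\to\sigma\in(0,\infty]$ almost surely. By \cite{GGM}, the Student statistic of centered i.i.d.\ variables converges in law to $\rN(0,1)$ if and only if they belong to the domain of attraction of the normal law. In view of Theorem \ref{expan}(b), it suffices to prove
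\begin{equation}\label{goal}
\widehat\sigma_n/s_n\topr1,\qquad\sqrt nH(\oZ)/s_n=o_\PP(1)(1+|t_n|).
\end{equation}
Indeed, \eqref{goal} gives $D_n/\widehat\sigma_n=t_n+o_\PP(1)(1+|t_n|)$, so the two statistics differ by $o_\PP(1)$ as soon as one of them is tight.

For any standardized law $Q$, the right derivative of $\varepsilon\mapsto\Delta((1-\varepsilon)Q+\varepsilon\delta_x)$ at $0$ is the function \eqref{psi} for $Q$, evaluated at $x$. This is the calculation of $DF(0)$, which did not use absolute continuity. By affine invariance and \eqref{func}, with probability tending to $1$,
\[
\psi_n(Y_{n,j})=DF(\oV)[V_j-\oV]=\psi(X_j)-\overline\psi_n+D\rho(\oV)[V_j-\oV],\quad j\le n.
\]
So $|\widehat\sigma_n-s_n|$ is at most the root mean square, over $j$, of the last term. By \eqref{vbar}, replacing $D\rho(\oV)$ by $D\rho(0,0,\oZ)$ changes this quantity by $O_\PP(1)(n^{-2}\sum_j\|V_j\|^2)^{1/2}$. This is $o_\PP(1)$, because $\BE\|V_1\|<\infty$ implies $\max_{j\le n}\|V_j\|/n\to0$. The first two components of $V_j-\oV$ contribute $o_\PP(1)$, since they are square integrable and $D\rho(0,0,\oZ)\topr0$. Hence
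\[
|\widehat\sigma_n-s_n|\le Q_n+o_\PP(1),\qquad Q_n^2=\frac1n\sum_{j=1}^n\big(DH(\oZ)[Z_j-\oZ]\big)^2.
\]

Suppose that (C2) holds. Fix $K\ge5m$ and let $N=Kn$. On the event in Lemma \ref{ell}(b), \eqref{coef} and \eqref{doub} give $\|DH(\oZ)\|_N\le C(K+1)^\kappa M_N(H)$ for large $n$. On this event,
\[
Q_n^2\le\frac1n\sum_{j=1}^n\big(DH(\oZ)[Z_j-\mu_N]\big)^2\le C(K+1)^{2\kappa}K\cdot NM_N(H)^2\longrightarrow0.
\]
Thus $Q_n\topr0$. Since also $\sqrt nH(\oZ)\topr0$, we obtain \eqref{goal}.

Now let $B$ be definite. We may assume that $X$ is unbounded, for otherwise (C2) holds. Put $\zeta=1+|X^\top BX|$, define $\zeta_j$ accordingly, and let $\Lambda_n^2=\sum_{j\le n}\zeta_j^2$. Then $\|Z_j\|\le C\zeta_j$. Moreover $\Lambda_n=O_\PP(\sqrt n\,s_n)$, because $\psi(X)-X^\top BX$ is square integrable and $\sigma>0$. As $DH(\oZ)\topr0$, we get $Q_n=o_\PP(s_n)$, which proves the first part of \eqref{goal}.

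For the second part, condition on the index and the value of the observation with the largest $\zeta_j$, and call this maximum $y$. Since $\zeta$ has no atoms, the other observations are conditionally i.i.d., with the law of $X$ given $\zeta<y$. Put
\[
b=(n-1)\BE[Z\,|\,\zeta<y],\qquad v=(n-1)\BE[\zeta^2\,|\,\zeta<y].
\]
Chebyshev's inequality gives $\|n\oZ-b\|=O_\PP(y+\sqrt v)$. The sum of the other $\zeta_j^2$ has conditional mean $v$ and conditional variance at most $y^2v$. For $A\ge2$, the inequality $v>A\Lambda_n^2$ implies that $v>Ay^2$ and that this sum is below $v/2$. It therefore has probability at most $4/A$. It follows that $n\oZ=b+O_\PP(\Lambda_n)$.

Since $\BE Z=0$, the matrix $b$ is a scalar multiple of $\BE Z\one\{\zeta\ge y\}$. For large $y$, on $\{\zeta\ge y\}$ the variable $\tr(BZ)$ has constant sign and satisfies $\|Z\|\le C|\tr(BZ)|$. As $y\to\infty$ almost surely, we eventually have $\|b\|\le C|\tr(Bb)|$. Consequently,
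\[
\sqrt n\,\|\oZ\|\le C\sqrt n\,|\tr(B\oZ)|+O_\PP(s_n)\le C\sqrt n\,|\overline\psi_n|+O_\PP(s_n).
\]
Since $H(\oZ)=o_\PP(1)\|\oZ\|$, the second part of \eqref{goal} follows. \qed

\begin{thebibliography}{99}

\bibitem{BEH} Baringhaus, L., Ebner, B. and Henze, N. (2017). The limit distribution of weighted $L^2$-goodness-of-fit statistics under fixed alternatives, with applications. {\em Ann. Inst. Statist. Math.} 69, 969--995.

\bibitem{CCFH} Cholaquidis, A., Cuesta-Albertos, J., Fraiman, R. and Hern\'andez-Banadik, M. (2026). Testing invariance under parameterized group actions. arXiv:2604.09317.

\bibitem{DSW} Dudley, R.M., Sidenko, S. and Wang, Z. (2009). Differentiability of M-functionals of location and scatter based on $t$ likelihoods. arXiv:0801.3052.

\bibitem{EH} Ebner, B. and Henze, N. (2020). Tests for multivariate normality -- a critical review with emphasis on weighted $L^2$-statistics. {\em TEST} 29, 845--892.

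\bibitem{FY} Fran\c coise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. {\em J. Funct. Anal.} 146, 185--205.

\bibitem{GGM} Gin\'e, E., G\"otze, F. and Mason, D.M. (1997). When is the Student $t$-statistic asymptotically standard normal? {\em Ann. Probab.} 25, 1514--1531.

\bibitem{GZ} Gin\'e, E. and Zinn, J. (1994). A remark on convergence in distribution of $U$-statistics. {\em Ann. Probab.} 22, 117--125.

\bibitem{HK} Hahn, M.G. and Klass, M.J. (1980). Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal. {\em Ann. Probab.} 8, 262--280.

\bibitem{HRC} Heathcote, C.R., Rachev, S.T. and Cheng, B. (1995). Testing multivariate symmetry. {\em J. Multivariate Anal.} 54, 91--112.

\bibitem{HKM} Henze, N., Klar, B. and Meintanis, S.G. (2003). Invariant tests for symmetry about an unspecified point based on the empirical characteristic function. {\em J. Multivariate Anal.} 87, 275--297.

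\bibitem{HM} Henze, N. and Mayer, C. (2018). More good news on the (only) affine invariant test for multivariate reflected symmetry about an unknown center. arXiv:1807.06367.

\bibitem{Ka} Kallenberg, O. (2002). {\em Foundations of Modern Probability}, 2nd ed. Springer, New York.

\bibitem{KT} Kent, J.T. and Tyler, D.E. (1991). Redescending $M$-estimates of multivariate location and scatter. {\em Ann. Statist.} 19, 2102--2119.

\bibitem{NZ} Neuhaus, G. and Zhu, L.-X. (1998). Permutation tests for reflected symmetry. {\em J. Multivariate Anal.} 67, 129--153.

\bibitem{PM} Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. {\em Electron. J. Stat.} 10, 1001--1063.

\bibitem{Ru} Ruiz, J.M. (1993). {\em The Basic Theory of Power Series}. Vieweg, Braunschweig.

\end{thebibliography}

\end{document}
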